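\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}[section]
\newcommand{\eop}{\hfill$\Box$\medskip}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dto}{\overset{d}{\to}}
\newcommand{\pto}{\overset{P}{\to}}

\begin{document}

\title{A Short Proof of the Limit Theorem for the Empirical Likelihood Test of Complete Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider $n$ observations of a $p$-dimensional random vector with independent components. Qi and Zhou proved that the one-sided empirical likelihood statistic built from the squared sample correlations converges in distribution to $Z^2I(Z>0)$ as $n,p\to\infty$, where $Z$ is standard normal. Their result covers normal data, and also identically distributed components with $24$ finite moments when $p/n$ is bounded. We give one short, self-contained proof for both cases. The main step removes a single column of the data and yields a differential equation for a characteristic function. The two limits that this step requires come from the classical central limit theorem in dimension four. The proof uses no martingales, no normal distribution theory, and no formulas or expansions for higher moments of sample correlations. It also shows that $16$ moments suffice and that the bound on $p/n$ can be dropped.
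\end{abstract}

\noindent\textbf{Keywords:} Complete independence; empirical likelihood; high dimension; sample correlation; characteristic function

\section{Introduction}\label{introduction}

In many data sets the number of variables is comparable to the number of observations, or exceeds it. The sample correlation matrix may then be singular, and tests of independence based on its determinant are not available. A common remedy is to work directly with its entries.

Let $\mathbf{x}_k=(x_{k1},\dots,x_{kp})$, $1\le k\le n$, be independent copies of $X=(X_1,\dots,X_p)$. Write
\begin{equation}\label{rij}
\bar x_i=\frac1n\sum_{k=1}^n x_{ki},\qquad
s_{ij}=\frac1n\sum_{k=1}^n x_{ki}x_{kj}-\bar x_i\bar x_j,\qquad
r_{ij}=\frac{s_{ij}}{\sqrt{s_{ii}s_{jj}}}.
\end{equation}
The hypothesis of complete independence is
\begin{equation}\label{HH}
H_0:\ X_1,\dots,X_p\ \text{ are mutually independent.}
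\end{equation}

Schott~\cite{Schott} tests \eqref{HH} with $\sum_{i<j}r_{ij}^2$ and proves that this sum is asymptotically normal for normal data when $p/n$ has a finite positive limit. Chang and Qi~\cite{CQ} allow any $p=p_n\to\infty$. Their proof combines a martingale central limit theorem with exact moments of the uniform distribution on a sphere. Chen and Shao~\cite{CS} treat non-normal data with $24$ moments and bounded $p/n$ by Stein's method of exchangeable pairs. Heavy-tailed data are studied in Li et al.~\cite{LPXZ}, Chen et al.~\cite{CPW} and Heiny et al.~\cite{HHS}. The last two papers allow arbitrary growth of $p$ for certain classes of regularly varying distributions.

Qi and Zhou~\cite{QZ} apply the empirical likelihood of Owen~\cite{Owen} to the numbers $(n-1)r_{ij}^2$ and find the null limit of the resulting one-sided statistic. Their proof imports the central limit theorem of \cite{CQ} for normal data and that of \cite{CS} for other data, each with its own moment formulas. It also quotes the pairwise independence of normal sample correlations and a general expansion of the empirical likelihood ratio from Owen~\cite{Owen} or Peng and Schick~\cite{PS}.

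In this paper we prove both limit theorems of \cite{QZ} together, without any of these results. Besides elementary inequalities, we use four textbook facts: the central limit theorem for i.i.d.\ vectors in $\mathbb{R}^4$, Slutsky's theorem with continuous mapping, L\'evy's continuity theorem, and the convergence of means for an $L^2$-bounded sequence that converges in distribution. There are two savings. First, the columns of the data matrix are exchangeable, so it is enough to remove one column, and a single Taylor expansion takes the place of the martingale central limit theorem. Second, the moments that then appear involve at most four columns, and only their limits matter. These limits can be read off from the case $p=4$, whatever the distribution of the data.

Several of the ingredients have earlier sources. Schott's statistic, once centered, is a degenerate $U$-statistic. The moment $\kappa_n$ in Section~\ref{proofs} is the one in the central limit theorem of Hall~\cite{Hall} for such statistics; see also de Jong~\cite{deJong}. Our Step~2 is a direct proof of the case of Hall's theorem that is needed here, whereas Hall's own proof uses martingales. The differential equation for the characteristic function is the method of Stein~\cite{Stein} in the form given by Tikhomirov~\cite{Tikhomirov}. Removing or resampling one variable is a standard device in that method; see \cite{CS}, D\"obler and Peccati~\cite{DP}, and especially Privault and Serafin~\cite{PrS}, whose bounds involve the same conditional variances and fourth moments as Step~2. The exchangeability of the entries of a centered column is also exploited in \cite{CPW}. Our contribution is to reduce the whole proof to these elementary steps.

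Section~\ref{main} defines the statistic and states the results, and Section~\ref{proofs} proves them. The test itself is unchanged, so we refer to \cite{QZ} for simulations.

\section{Main Results}\label{main}

We begin with a deterministic bound for the one-sided statistic, and then turn to sample correlations.

\subsection{The one-sided empirical likelihood statistic}

For real numbers $y_1,\dots,y_N$ with average $\bar y$, the statistic for testing mean $1$ against a larger mean is $\ell=0$ if $\bar y<1$, and
\begin{equation}\label{ell}
\ell=-2\log\sup\Big\{\prod_{k=1}^N N\omega_k\ \Big|\ \omega_k\ge0,\ \sum_{k=1}^N\omega_k=1,\ \sum_{k=1}^N\omega_ky_k=1\Big\}
\quad\text{if }\bar y\ge1.
\end{equation}
The supremum of the empty set is taken to be $0$. Put $\xi_k=(y_k-1)/\sqrt{2N}$ and
\begin{equation}\label{WVM}
W=\sum_{k=1}^N\xi_k,\qquad V=\sum_{k=1}^N\xi_k^2,\qquad M=\max_{1\le k\le N}|\xi_k|.
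\end{equation}

\begin{prop}\label{prop1}
If $16M|W|<V$, then
\[
\Big|\ell-\frac{W^2}{V}I(W>0)\Big|\le\frac{8M|W|^3}{V^2}.
\]
\end{prop}

\noindent\textbf{Remark.} Bounds of this kind are known; see Peng and Schick~\cite{PS}. Our proof compares the dual function with a parabola, as Hjort et al.~\cite{HMV} do. The comparison also produces the Lagrange multiplier, so no convex hull condition has to be checked.

\subsection{Limiting distribution under complete independence}

Let $N=p(p-1)/2$, let $y_1,\dots,y_N$ be the numbers $(n-1)r_{ij}^2$, $1\le i<j\le p$, and write $\ell_n$ for the corresponding value of $\ell$. All components of $X$ are assumed to be nondegenerate. The first theorem is Theorem~1 of \cite{QZ}.

\begin{theorem}\label{thm1}
Let $X$ be multivariate normal and let \eqref{HH} hold. If $p=p_n\to\infty$ as $n\to\infty$, then $\ell_n\dto Z^2I(Z>0)$, where $Z$ is standard normal.
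\end{theorem}

If the distribution has atoms, a column of the data can be constant, and its correlations are then undefined. We set $(n-1)r_{ij}^2=1$ for such pairs.

\begin{theorem}\label{thm2}
Let $X_1,\dots,X_p$ be i.i.d.\ with a fixed distribution such that $E(X_1^{16})<\infty$. If $p=p_n\to\infty$ as $n\to\infty$, then $\ell_n\dto Z^2I(Z>0)$.
\end{theorem}

This contains Theorem~2 of \cite{QZ}, which assumes $E(X_1^{24})<\infty$ and $p=O(n)$. In that range our convention is immaterial, since a constant column occurs with probability at most $pa^{n-1}\to0$, where $a=\max_xP(X_1=x)<1$. We have not tried to minimize the exponent $16$.

Under the conditions of either theorem, the rescaled statistic of \cite{QZ} has the same limit:
\begin{equation}\label{rescaled}
\bar\ell_n:=\frac{2(n-1)(n+1)}{3(p-1)(p+4)}\,\ell_n\sum_{1\le i<j\le p}r_{ij}^4\ \dto\ Z^2I(Z>0).
\end{equation}

\section{Proofs}\label{proofs}

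\noindent{\it Proof of Proposition~\ref{prop1}.}
If $W<0$, then $\ell=0$ by definition. If $W=0$, equal weights are optimal in \eqref{ell}, and again $\ell=0$. Suppose $W>0$, and let
\[
f(\lambda)=2\sum_{k=1}^N\log(1+\lambda\xi_k),\qquad 0\le\lambda\le 2W/V.
\]
On this interval $|\lambda\xi_k|<1/8$. Since $|2\log(1+x)-2x+x^2|\le|x|^3$ for $|x|\le1/3$,
\begin{equation}\label{parabola}
\big|f(\lambda)-(2\lambda W-\lambda^2V)\big|\le\lambda^3MV\le\frac{8MW^3}{V^2}<\frac{W^2}{2V}.
\end{equation}
The parabola vanishes at both endpoints and has maximum $W^2/V$ at the midpoint. Hence $f$ is larger at the midpoint than at either endpoint, and attains its maximum at a point $\lambda_*$ with $f'(\lambda_*)=0$.

The positive weights $\omega_k^*=1/(N(1+\lambda_*\xi_k))$ therefore satisfy $\sum\omega_k^*\xi_k=0$ and $\sum\omega_k^*=\sum\omega_k^*(1+\lambda_*\xi_k)=1$, so they are admissible in \eqref{ell}. They are optimal, because for any admissible weights the numbers $\omega_k/\omega_k^*$ have average $1$, and so have product at most $1$. Thus $\ell=f(\lambda_*)=\max f$. By \eqref{parabola}, this is within $8MW^3/V^2$ of $W^2/V$. \eop

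\noindent{\it Proof of Theorems~\ref{thm1} and~\ref{thm2}.}
Standardizing the components does not change the $r_{ij}$. In both theorems we may therefore assume that the $x_{ki}$ are i.i.d.\ from a fixed distribution with mean $0$, variance $1$ and a finite $16$th moment. We will show that the quantities in \eqref{WVM} satisfy
\[
\text{(C1)}\ \ M\pto0,\qquad\qquad\text{(C2)}\ \ V\pto1,\qquad\qquad\text{(C3)}\ \ W\dto Z.
\]
Proposition~\ref{prop1} then applies with probability tending to one, and gives
\[
\ell_n=W^2I(W>0)+o_P(1)\dto Z^2I(Z>0).
\]

Let $u_i\in\mathbb{R}^n$ be the centered column $(x_{ki}-\bar x_i)_{k\le n}$ divided by its length, with $u_i=0$ if the column is constant. The vectors $u_i$ are i.i.d., and for $i\ne j$,
\[
h_{ij}:=(n-1)r_{ij}^2-1=(n-1)(u_i'u_j)^2-|u_i|^2|u_j|^2 .
\]
The $\xi_k$ are the numbers $h_{ij}/\sqrt{2N}$ with $i<j$.

\medskip
\noindent\textbf{Step 1: four columns.} We claim that, for a constant $K$ not depending on $n$,
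\begin{gather}
E(h_{12}\mid u_1)=0,\label{A}\\
E(h_{12}^4)\le K,\label{B}\\
v_n:=E(h_{12}^2)\to2,\qquad \kappa_n:=E(h_{12}h_{23}h_{34}h_{41})\to0.\label{C}
\end{gather}

The coordinates of $u_2$ are exchangeable and sum to zero. Hence $E(u_2u_2')=c(\mathbf{I}_n-\mathbf{1}\mathbf{1}'/n)$, and taking traces gives $(n-1)c=E|u_2|^2$. Since $u_1'\mathbf{1}=0$, we get $E((u_1'u_2)^2\mid u_1)=c|u_1|^2$, which is \eqref{A}.

An average of $n$ i.i.d.\ centered variables with a finite $2m$-th moment has $L^{2m}$ norm $O(n^{-1/2})$. Indeed, when the $2m$-th power of their sum is expanded, only the $O(n^m)$ terms in which no index occurs exactly once can have nonzero mean. Taking $m=8$ and $m=4$ in \eqref{rij} gives
\begin{equation}\label{sij}
\|\bar x_i\bar x_j\|_8=O(n^{-1}),\qquad \|s_{ij}-I(i=j)\|_8=O(n^{-1/2}).
\end{equation}
Moreover,
\[
|u_1'u_2|\le2\big(|s_{12}|+|s_{11}-1|+|s_{22}-1|\big),
\]
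because the left side is at most $2|s_{12}|$ if $s_{11},s_{22}\ge1/2$, and the right side exceeds $1$ otherwise. Thus $\|h_{12}\|_4\le n\|u_1'u_2\|_8^2+1=O(1)$, which is \eqref{B}.

The variables $X_1X_2$, $X_2X_3$, $X_3X_4$, $X_4X_1$ are centered and uncorrelated, with variance $1$. The classical central limit theorem, \eqref{sij} and Slutsky's theorem give
\[
(h_{12},h_{23},h_{34},h_{41})\dto(Z_1^2-1,\,Z_2^2-1,\,Z_3^2-1,\,Z_4^2-1),
\]
where $Z_1,\dots,Z_4$ are independent standard normal variables. Both $h_{12}^2$ and $h_{12}h_{23}h_{34}h_{41}$ are bounded in $L^2$. For the first this is \eqref{B}. For the second, the Cauchy--Schwarz inequality and independence give
\[
E\big((h_{12}h_{34})^2(h_{23}h_{41})^2\big)\le E(h_{12}^4h_{34}^4)\le K^2.
\]
So their means converge: $v_n\to E\big((Z_1^2-1)^2\big)=2$ and $\kappa_n\to\big(E(Z_1^2-1)\big)^4=0$. This is \eqref{C}.

\medskip
\noindent\textbf{Step 2: removing one column.} We prove (C3). Put $q=p-1$, so that $2N=pq$, and write
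\[
W=W^*+\frac{T}{\sqrt p},\qquad T=\frac1{\sqrt q}\sum_{j=2}^ph_{1j}.
\]
Then $W^*$ is measurable with respect to $\mathcal F=\sigma(u_2,\dots,u_p)$, and $E(T\mid\mathcal F)=0$ by \eqref{A}. Also by \eqref{A}, a product of $h$'s has mean zero if some index occurs in it exactly once. Hence $E(T^2)=v_n$. Likewise $E(T^4)\le3K$, since at most $3q^2$ terms of the expansion survive, and each has mean at most $K$ by H\"older's inequality.

Let $Q=E(T^2\mid\mathcal F)$. Take a further independent column $u_0$, and define $T_0$ like $T$ with $u_0$ in place of $u_1$. Given $\mathcal F$, the variables $T$ and $T_0$ are i.i.d., so
\begin{align*}
E(Q^2)=E(T^2T_0^2)&=\frac1{q^2}\sum_{a,b,c,d=2}^pE(h_{1a}h_{1b}h_{0c}h_{0d})\\
&=\frac1qE(h_{12}^2h_{02}^2)+\frac{q-1}{q}\,(v_n^2+2\kappa_n)\ \to\ 4.
\end{align*}
Here the first term comes from $a=b=c=d$ and is at most $K/q$. The second comes from the three ways in which $a,b,c,d$ can form two distinct pairs. Since $E(Q)=v_n\to2$, we obtain $Q\to2$ in $L^2$.

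Now let $\varphi_n(t)=E(e^{\ii tW})$. By symmetry, $E(h_{ij}e^{\ii tW})$ is the same for all $N$ pairs. Therefore
\[
\varphi_n'(t)=\ii E(We^{\ii tW})=\frac{\ii\sqrt p}{2}E\big(Te^{\ii tW^*}e^{\ii tT/\sqrt p}\big).
\]
Replace the last exponential by $1+\ii tT/\sqrt p$, with an error of at most $t^2T^2/(2p)$, and condition on $\mathcal F$. The term $1$ contributes nothing, so
\[
\Big|\varphi_n'(t)+\frac t2E\big(Qe^{\ii tW^*}\big)\Big|\le\frac{t^2E|T|^3}{4\sqrt p}.
\]
As $|E(e^{\ii tW^*})-\varphi_n(t)|\le|t|\,E|T|/\sqrt p$, it follows that
\[
|\varphi_n'(t)+t\varphi_n(t)|\le\frac{|t|}2E|Q-2|+\frac{t^2}{\sqrt p}\big(E|T|+E|T|^3\big)\to0,
\]
uniformly for bounded $t$. Consequently
\[
e^{t^2/2}\varphi_n(t)-1=\int_0^te^{s^2/2}\big(\varphi_n'(s)+s\varphi_n(s)\big)\,ds\to0,
\]
and L\'evy's continuity theorem gives (C3).

\medskip
\noindent\textbf{Step 3: the maximum and the sum of squares.} By \eqref{B}, $E(M^4)\le\sum_kE(\xi_k^4)\le K/(4N)\to0$, which gives (C1). Next, $E(V)=v_n/2\to1$. Disjoint pairs $\{i,j\}$ give independent variables $h_{ij}$, and each pair meets fewer than $2p$ pairs, itself included. Hence
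\[
\operatorname{Var}(V)\le\frac{N\cdot2p\cdot K}{(2N)^2}=\frac{K}{p-1}\to0.
\]
This gives (C2), and both theorems are proved. \eop

\noindent{\it Proof of Equation \eqref{rescaled}.}
By (C2) and (C3), the factor multiplying $\ell_n$ in \eqref{rescaled} equals
\[
\frac{1+o(1)}{3N}\sum_{i<j}(1+h_{ij})^2=\frac{1+o(1)}3\Big(1+\sqrt{8/N}\,W+2V\Big)\pto1.
\]
Slutsky's theorem finishes the proof. \eop

\end{document}
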